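\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\InfCond}[1]{\inf[\,#1\mid\sigma\,]}
\DeclareMathOperator{\sign}{sign}

\title{Hidden Convexity and\\ a Converse Perron--Frobenius Theorem\\
for Real Operators with Compact Resolvent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chancelier and De Lara have shown that the conditional infimum of a quadratic
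function on $\RR^d$, given the squares of the variables, is convex exactly when
the function is block-signed. We study how far this equivalence extends. We prove
it for every closed semibounded form with locally compact resolvent on a real
$L^2$~space: the least energy at a prescribed density is convex if and only if one
fixed measurable change of sign makes the semigroup positivity preserving. The main
step is a converse of the Perron--Frobenius theorem. If a real semibounded
self-adjoint operator has compact resolvent, and if its lowest eigenvalue stays
simple under every bounded potential, then such a change of sign exists. For
forms with compact resolvent, we deduce that the block-signed condition is already
forced by the S-procedure with two diagonal constraints, when the diagonal data are
arbitrary. Examples show that the equivalence can fail without compactness, on
every measure space that is not purely atomic, and that it can fail for
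complex-valued functions.
\end{abstract}

\section{Introduction}

A quadratic energy often becomes convex when it is written in terms of the density
$\rho=u^2$ of the unknown~$u$. Nonconvex constraints on $u^2$ then become linear
constraints on~$\rho$. The classical instance is the convexity of
$\rho\mapsto\int|\nabla\sqrt\rho|^2$, used in~\cite{BBL}; see
\cite[Theorems~7.8 and~7.13]{LL} and, for nonlocal and nonquadratic variants,~\cite{BF}.
In the quadratic case, the underlying property is the first Beurling--Deny
criterion~\cite{BD}: replacing $u$ by $|u|$ does not increase the energy. In finite
dimension, the matching sign conditions are known to make semidefinite relaxations
exact~\cite{Zhang,KK,SL}.

Chancelier and De Lara \cite[\S3.1.3]{CD} (see also~\cite{CD21}) proved a converse.
They consider the \emph{conditional infimum} of a quadratic function on~$\RR^d$,
that is, its least value when the squares $u_1^2,\ldots,u_d^2$ are prescribed. They
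show that it is convex if and only if the function is \emph{block-signed}: after the
signs of some variables are changed, all its linear and off-diagonal coefficients are
nonpositive. They suspect that this is the most general condition for hidden
convexity under constraints on squares.

In this paper, we ask whether a weaker condition suffices when there is a continuum
of variables, or when there are only a few constraints. For a form on
$L^2(\mu)$, the conditional infimum is the one-particle version of the Levy--Lieb
functional of density functional theory~\cite{Levy,Lieb}. The proof in~\cite{CD} does
not reach this setting. It uses the fact that, among finitely many sign vectors, one
is optimal on an open set of densities. When $\mu$ has no atom, the signs form a
connected set, and the optimal sign could follow the density by moving its nodal set.

Our results are the following. All forms are closed, densely defined and bounded below.
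\begin{itemize}
\item For a real form with locally compact resolvent, the conditional infimum is
convex if and only if the Beurling--Deny criterion holds after a fixed change of sign
(Theorem~\ref{th:main}). We assume no kernel, no topology on the underlying space, and
no stability of the form domain under truncation or multiplication.
\item For a real operator $H$ with compact resolvent, the lowest eigenvalue of $H+V$
is simple for every bounded potential~$V$ if and only if $H$ is irreducible and
$e^{-tH}$ preserves positivity after a fixed change of sign (Theorem~\ref{th:PF}).
\item For a real form with compact resolvent, if the S-procedure is valid for every
pair of strictly feasible diagonal constraints and every diagonal modification of the
objective, then the form is block-signed (Theorem~\ref{th:S}).
\item For a Fourier multiplier whose symbol is continuous, even and tends to $+\infty$,
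the conditional infimum over real functions is convex if and only if the symbol is a
L\'evy--Khintchine exponent plus a constant (Corollary~\ref{cor:Levy}).
\item In Theorem~\ref{th:main}, neither compactness nor the restriction to real
functions can be removed (Propositions~\ref{pr:atomic} and~\ref{pr:complex}).
\end{itemize}

The sufficiency parts are classical \cite[\S XIII.12]{RS}. We know of no earlier proof
of the necessity parts, apart from the case of Theorem~\ref{th:main} treated
in~\cite{CD}. The idea that multiple ground states obstruct convexity comes from
Lieb~\cite{Lieb}. A converse of a different kind is due to Daners and
Gl\"uck~\cite{DG}, who derive positivity of a semigroup from the stability of
eventual positivity under positive perturbations. There the order is given in advance,
whereas here it has to be recovered from a spectral assumption.

\medskip

Sect.~\ref{sec:def} contains the definitions and the two main statements, which are
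proved in Sect.~\ref{sec:ground}. Sect.~\ref{sec:appl} treats the S-procedure and
Fourier multipliers, Sect.~\ref{sec:limits} gives the counterexamples, and
Sect.~\ref{sec:concl} concludes. The classical facts (A1)--(A5) that we use are stated
in Appendix~\ref{app}.

\section{Conditional infimum of a closed quadratic form}
\label{sec:def}

We fix the setting in~\S\ref{ssec:def} and state the main results
in~\S\ref{ssec:main}.

\subsection{Definitions and examples}
\label{ssec:def}

\paragraph{Background on quadratic forms.}
Let $(X,\mu)$ be a nonzero $\sigma$-finite measure space, and let $L^2=L^2(X,\mu;\RR)$,
with norm $\norm{\cdot}$. Relations between functions or between sets are understood up
to null sets. By a \emph{form} we mean a closed quadratic form $q$, bounded below, with
dense domain $\DD\subset L^2$. We give $\DD$ the form norm and set $q=+\infty$
outside~$\DD$, so that $q$ is lower semicontinuous (lsc) on~$L^2$. The associated
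self-adjoint operator is denoted by~$H$.

The form has \emph{compact resolvent} if the inclusion $\DD\to L^2$ is compact. It has
\emph{locally compact resolvent} if there are measurable sets $X_k\uparrow X$ such that
each map $u\mapsto\one_{X_k}u$ is compact from $\DD$ to~$L^2$.

A \emph{potential} is an element $V$ of $L^\infty(X,\mu;\RR)$, acting by multiplication.
When the resolvent is compact, we write $\lambda_1(H+V)\le\lambda_2(H+V)\le\cdots$ for
the eigenvalues, with $\lambda_2=+\infty$ if $\dim L^2=1$. The eigenspace of $\lambda_1$
is the \emph{ground space}, and its nonzero elements are the \emph{ground states}.

A measurable set $S$ is \emph{invariant} if multiplication by $\one_S$ commutes with the
resolvent of~$H$ or, equivalently, if $q(u)=q(\one_Su)+q(\one_{X\setminus S}u)$ for all
$u\in L^2$. The form is \emph{irreducible} if $\emptyset$ and $X$ are its only invariant
sets.

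\begin{definition}
Let $\sigma\colon L^2\to L^1_+$ be the square mapping $\sigma(u)=u^2$.
Following~\cite{CD}, the \emph{conditional infimum} of
$f\colon L^2\to\RR\cup\{+\infty\}$ is
\[
\InfCond{f}(\rho)=\inf\{f(u)\mid u^2=\rho\},\qquad\rho\in L^1_+ .
\]
\end{definition}

\begin{definition}
Let $q$ be a form and $\delta\in L^2$. The pair $(q,\delta)$ is \emph{block-signed} if
there is a measurable $\varepsilon\colon X\to\{-1,1\}$ such that
\begin{equation}\label{eq:bs}
\varepsilon\delta\le0\qquad\text{and}\qquad
q(\varepsilon|u|)\le q(u)\quad\text{for all }u\in L^2 .
\end{equation}
The form $q$ is block-signed if $(q,0)$ is.
\end{definition}

By (A1), the condition on $q$ in~\eqref{eq:bs} says that $\varepsilon e^{-tH}\varepsilon$
maps nonnegative functions to nonnegative functions for all $t\geq0$.

\begin{example}[Finite dimension]
If $X=\{1,\ldots,d\}$ with the counting measure and $q(u)=u^{\top}\Lambda u$,
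then~\eqref{eq:bs} reads $\varepsilon_i\delta_i\le0$ for all~$i$ and
$\varepsilon_i\varepsilon_j\Lambda_{ij}\le0$ for $i\ne j$. This is the condition of~\cite{CD}.
\end{example}

\paragraph{Two normalizations.}
Adding $\int Vu^2$ to $q(u)$ adds the linear term $\int V\rho$ to the conditional infimum.
This affects neither convexity, nor~\eqref{eq:bs}, nor the invariant sets. Moreover, if
$\omega>0$ and $\norm{\omega}=1$, the unitary map $u\mapsto u/\omega$ onto
$L^2(\omega^2\mu)$ respects all the notions above. So $\mu$ may be taken to be a
probability measure.

\subsection{Equivalence between convexity and positivity preservation}
\label{ssec:main}

\begin{theorem}\label{th:main}
Let $q$ be a form on the real space $L^2$ with locally compact resolvent, and let
$\delta\in L^2$. Then $\InfCond{q+\scal{\delta}{\cdot}}$ is convex if and only if
$(q,\delta)$ is block-signed. In that case,
\begin{equation}\label{eq:formula}
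\InfCond{q+\scal{\delta}{\cdot}}(\rho)=q(\varepsilon\sqrt\rho)-\int|\delta|\sqrt\rho .
\end{equation}
\end{theorem}

\begin{theorem}\label{th:PF}
Let $q$ be a form on the real space $L^2$ with compact resolvent. Then
$\lambda_1(H+V)$ is simple for every $V\in L^\infty$ if and only if $q$ is irreducible and
block-signed.
\end{theorem}

We first recall the proof of the known direction of Theorem~\ref{th:main}. It needs no
compactness.

\begin{proposition}\label{pr:easy}
If $(q,\delta)$ is block-signed, then~\eqref{eq:formula} holds and this function is convex.
\end{proposition}

\begin{proof}
Formula~\eqref{eq:formula} follows from~\eqref{eq:bs}, and its last term is convex. For
the first term, we may assume that $\varepsilon=1$ and $q\ge0$. By (A1), the operator
$R=(H+\lambda)^{-1}$ preserves positivity for $\lambda>0$. Hence $|Rz|\le R|z|$ for
complex-valued~$z$. Taking $z=u+iv$ gives
\[
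\scal{u}{Ru}+\scal{v}{Rv}\le\scal{w}{Rw},\qquad w=\sqrt{u^2+v^2}.
\]
By~\eqref{eq:yosida}, $q(w)\le q(u)+q(v)$. So $\rho\mapsto q(\sqrt\rho)$ is subadditive.
It is also positively homogeneous, hence convex.
\end{proof}

\section{Conditional infimum and ground states}
\label{sec:ground}

In~\S\ref{ssec:disjoint}, we express convexity in terms of ground spaces.
In~\S\ref{ssec:simple}, we show that convexity and irreducibility make all ground spaces
one-dimensional. The sign is constructed in~\S\ref{ssec:sign}, and the two theorems follow
in~\S\ref{ssec:proofs}.

In~\S\ref{ssec:disjoint}--\S\ref{ssec:sign}, \emph{the resolvent is compact and $\mu$ is a
probability measure}. The conditional infimum is then attained whenever it is finite.
Since it is positively homogeneous, it is convex if and only if
\begin{equation}\label{eq:P}
\forall u,v\in\DD,\quad\exists w\in\DD,\qquad
w^2=u^2+v^2\quad\text{and}\quad q(w)\le q(u)+q(v).
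\end{equation}

\subsection{Convexity and ground states with disjoint supports}
\label{ssec:disjoint}

Let $K\subset L^2$ have finite dimension~$n$. After choosing representatives of a basis,
evaluation at~$x$ defines a measurable map from $X$ to the dual~$K^*$. Let
$\mathcal L\subset K^*$ be the support of the image of~$\mu$. A polynomial identity between
elements of $K$ holds almost everywhere if and only if it holds at every
$\ell\in\mathcal L$. In particular, $\mathcal L$ spans~$K^*$. We call a basis
$e_1,\ldots,e_n$ of $K$ \emph{adapted} if its dual basis $\ell_1,\ldots,\ell_n$ lies
in~$\mathcal L$. We call it \emph{disjoint} if $e_ie_j=0$ for $i\ne j$.

\begin{proposition}\label{pr:disjoint}
The function $\InfCond{q}$ is convex if and only if, for every potential~$V$, the ground
space of $H+V$ has a disjoint basis.
\end{proposition}

\begin{proof}
$\bullet$ Assume convexity, and take an adapted basis of a ground space~$K$. For
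$i\neq j$, the function $w$ given by~\eqref{eq:P} for $e_i$ and $e_j$ is again a ground
state. Evaluating $w^2=e_i^2+e_j^2$ at $\ell_1,\ldots,\ell_n$ gives $w=\pm e_i\pm e_j$.
Hence $e_ie_j=0$.

$\bullet$ Conversely, assume that every ground space has a disjoint basis, and normalize so
that $q\ge\norm{\cdot}^2$. It suffices to prove that the sublevel set
\begin{equation}\label{eq:Sigma}
\Sigma=\{u^2\mid q(u)\le1\}
\end{equation}
is convex. This set is compact in~$L^1$, and so is its closed convex hull~$\Gamma$, by (A3).

Let $W$ be a potential that is positive on a set of positive measure. We claim that every
maximizer of $\rho\mapsto\int W\rho$ on $\Gamma$ belongs to~$\Sigma$. The maximum is
positive because $\DD$ is dense, and we scale it to~$1$. Then $H-W\ge0$, and the maximizers
that lie in $\Sigma$ are the $u^2$ with $u\in\ker(H-W)$ and $\int Wu^2=1$. They form a
compact set, which is convex because $\ker(H-W)$ has a disjoint basis. By (A3), this set
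contains the extreme points of the face of $\Gamma$ exposed by~$W$, hence the whole face.
The claim follows.

Now let $\rho\in\Gamma\setminus\{0\}$ and $\theta=\max\{t\mid t\rho\in\Gamma\}\ge1$. For
$t>\theta$, let $\rho_t$ be a point of $\Gamma$ nearest to $t\rho$ in~$L^1$. Separate
$\Gamma$ from the open ball of center $t\rho$ and radius $\norm{t\rho-\rho_t}_1$. This gives
a potential $W$ with
\[
t\int W\rho>\int W\rho_t=\max_{\rho'\in\Gamma}\int W\rho'\ge0 .
\]
By the claim, $\rho_t\in\Sigma$. As $t\downarrow\theta$, we have $\rho_t\to\theta\rho$. So
$\theta\rho\in\Sigma$, and therefore $\rho\in\Sigma$.
\end{proof}

\subsection{Convexity and irreducibility imply simple ground states}
\label{ssec:simple}

\begin{lemma}\label{le:restriction}
Assume that $\InfCond{q}$ is convex, that $q\ge0$, and that $q(u)=0$. Let $B=\{u=0\}$.
For every $v\in\DD$, there is $\tilde v\in\DD$ with $|\tilde v|=\one_B|v|$ and
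$q(\tilde v)\le q(v)$.
\end{lemma}

\begin{proof}
Let $A=X\setminus B$. By~\eqref{eq:P}, for each integer $j\geq1$ there is $w_j$ with
$w_j^2=v^2+j^2u^2$ and $q(w_j)\le q(v)$. The finite-dimensional space
$K_A=\ker(H+\one_B)$ consists of the elements of $\ker H$ that vanish on~$B$. Write
$w_j=k_j+r_j$ with $k_j\in K_A$ and $r_j\perp K_A$. Then $q(r_j)\le q(v)$, and $|r_j|=|v|$
on~$B$.

The operator $H+\one_B$ has a positive lower bound on $K_A^\perp$, so $(r_j)$ is bounded
in~$\DD$. The sequence $(k_j/j)$ is bounded in~$K_A$. Along a subsequence, $r_j\to r$ and
$k_j/j\to k\in K_A$, in $L^2$ and almost everywhere. We get $q(r)\le q(v)$, $|r|=|v|$
on~$B$, and $|k|=|u|$.

At almost every point of~$A$, $w_j$ has the sign of $k$ for large~$j$, so that
\[
w_j-jk=\sign(k)\bigl(\sqrt{v^2+j^2u^2}-j|u|\bigr)\longrightarrow0 .
\]
Thus the elements $jk-k_j$ of $K_A$ converge almost everywhere to $\one_Ar$. A
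finite-dimensional space of functions is closed under almost everywhere convergence, so
$\one_Ar\in K_A$. The function $\tilde v=r-\one_Ar$ has the required properties.
\end{proof}

\begin{proposition}\label{pr:simple}
If $q$ is irreducible and $\InfCond{q}$ is convex, then $\lambda_1(H+V)$ is simple for
every potential~$V$.
\end{proposition}

\begin{proof}
Suppose not. By Proposition~\ref{pr:disjoint}, some ground state $u$ vanishes on a set of
positive measure. After adding a potential, we have $q\ge0$ and $q(u)=0$, and $B=\{u=0\}$
satisfies $0<\mu(B)<1$. We shall find a nonnull invariant subset of~$B$.

$\bullet$ Let $W$ be a potential that vanishes outside $B$ and satisfies
$\lambda:=\lambda_1(H+W)<0$. An example is $-t\one_B$ for large~$t$. If $v$ is a ground
state of $H+W$, Lemma~\ref{le:restriction} gives
\[
\lambda\norm{\one_Bv}^2\le q(\tilde v)+\int W\tilde v^2\le q(v)+\int Wv^2=\lambda\norm{v}^2 .
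\]
Hence $v$ vanishes outside~$B$.

$\bullet$ Let $\mathcal O$ be the set of those $W$ for which, in addition,
$\lambda_1(H+W)$ is simple. It is open in $L^\infty(B)$. It is also nonempty: if
$e_1,\ldots,e_n$ is a disjoint basis of the ground space for some $W$ as above, then adding
the indicator of $B\cap\{e_1=0\}$ to $W$ keeps the lowest eigenvalue and reduces the ground
space to~$\RR e_1$.

For $W\in\mathcal O$, let $v_W$ be a normalized ground state. The function
$v\mapsto\mu(v\ne0)=\sup_k\int\min(1,k|v|)$ is lsc on~$L^2$. By (A2),
$W\mapsto\mu(v_W\ne0)$ is lsc on~$\mathcal O$. By (A4), it has a point of continuity~$W$.
Set $v=v_W$ and $S=\{v\ne0\}\subset B$.

$\bullet$ Let $L=H+W-\lambda_1(H+W)$, and let $L^+$ be its pseudoinverse. For
$h\in L^\infty(S)$, (A2) gives $v_{W+th}=v-tL^+(hv)+o(t)$ in~$L^2$. So $v_{W+th}\to v$
on~$S$, and $v_{W+th}/t\to-L^+(hv)$ outside~$S$. It follows that
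\[
\liminf_{t\to0}\mu(v_{W+th}\ne0)\ge\mu(S)+\mu\bigl(\{L^+(hv)\ne0\}\setminus S\bigr).
\]
By the choice of $W$, the last term is zero. The functions $hv$ are dense in $L^2(S)$, so
the bounded self-adjoint operator $L^+$ maps $L^2(S)$ into itself and commutes
with~$\one_S$. The projection onto $\RR v$ also commutes with $\one_S$. Hence so does the
resolvent of~$L$, and $S$ is invariant. This contradicts irreducibility.
\end{proof}

\subsection{Simple ground states imply block-signed form}
\label{ssec:sign}

Here we normalize so that $q\ge\norm{\cdot}^2$, and we assume that
\begin{equation}\label{eq:simple}
\lambda_1(H+V)\text{ is simple for every }V\in L^\infty .
\end{equation}
By Proposition~\ref{pr:disjoint}, property~\eqref{eq:P} holds.

We look for a sign $\varepsilon$ such that $H^{-1}(\varepsilon g)$ has sign $\varepsilon$ for
every $g>0$. This leads to the equation $Hu=g\sign(u)$, which we regularize with a
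parameter~$c>0$. When $g$ moves, the regularized solution can change sign at a point only by
becoming of order~$c$ there. Its logarithm must then vary by about $\log(1/c)$. We show that
the average variation of this logarithm is bounded independently of~$c$.

\begin{lemma}\label{le:support}
Under~\eqref{eq:simple}, a normalized ground state $\varphi$ of $H$ is nonzero almost
everywhere.
\end{lemma}

\begin{proof}
Suppose that $B=\{\varphi=0\}$ has positive measure, and set $H_t=H-t\one_B$ for $t\geq0$.
Then $\lambda_1(H)$ is an eigenvalue of every~$H_t$, while $\lambda_1(H_t)\to-\infty$. Let
$t_*$ be the largest $t$ with $\lambda_1(H_t)=\lambda_1(H)$. For $t>t_*$, we have
$\lambda_2(H_t)\le\lambda_1(H)$. By continuity, $\lambda_2(H_{t_*})=\lambda_1(H_{t_*})$,
contrary to~\eqref{eq:simple}.
\end{proof}

\subsubsection{A regularized problem}

Fix $0<\alpha\le\beta$. For a measurable $g$ with $\alpha\le g\le\beta$, and for
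$0<c<\min\{1/2,\alpha/\lambda_1(H)\}$, we set
\[
J_{g,c}(u)=q(u)-2\int g\sqrt{u^2+c^2}.
\]
This function has a minimizer, by compactness. Inequality~\eqref{eq:picone} below is of
Picone type; the link between such inequalities and hidden convexity is studied in~\cite{BF}.

\begin{lemma}\label{le:reg}
Let $u$ minimize $J_{g,c}$, and let $m=\sqrt{u^2+c^2}$. Then $u\ne0$ and, for all $v\in\DD$,
\begin{gather}
Hu=gu/m,\qquad q(u)\le\beta^2,\label{eq:euler}\\
E(v):=q(v)-\int gv^2/m\ge0,\label{eq:picone}\\
J_{g,c}(v)-J_{g,c}(u)=E(v)+\int\frac gm\bigl(\sqrt{v^2+c^2}-m\bigr)^2 .\label{eq:identity}
\end{gather}
In particular, $u$ is a ground state of $H-g/m$, with eigenvalue~$0$.
\end{lemma}

\begin{proof}
The Euler equation is $Hu=gu/m$. It gives
$q(u)=\int gu^2/m\le\beta\norm{u}\le\beta q(u)^{1/2}$, whence~\eqref{eq:euler}.

For $t>0$, property~\eqref{eq:P} gives $w$ with $w^2=u^2+tv^2$ and $q(w)\le q(u)+tq(v)$.
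Since $u$ is a minimizer,
\[
0\le tq(v)-2\int g\bigl(\sqrt{m^2+tv^2}-m\bigr).
\]
Dividing by $t$ and letting $t\downarrow0$ yields~\eqref{eq:picone}. If $u=0$,
then~\eqref{eq:picone} gives $\lambda_1(H)\ge\alpha/c$, which is excluded.

Finally, the right-hand side of~\eqref{eq:identity} expands to
$J_{g,c}(v)+\int g(m+c^2/m)$. The last integral equals $-J_{g,c}(u)$, because
$q(u)=\int g(m^2-c^2)/m$.
\end{proof}

\subsubsection{Estimates along a segment}

Let $\alpha\le g_0,g_1\le\beta$, and let $g_t=(1-t)g_0+tg_1$ for $t\in[0,1]$. Let $u_t$ be
any minimizer of $J_{g_t,c}$, and define $m_t$ and $E_t$ as in Lemma~\ref{le:reg}. Note that
$-u_t$ is also a minimizer.

\begin{lemma}\label{le:segment}
There is a constant $C$, depending only on $\alpha$, $\beta$ and $\lambda_1(H)$, such that
\begin{equation}\label{eq:log}
\int|\varphi|\,\bigl|\log m_t-\log m_s\bigr|\le C|t-s|\qquad\text{for all }s,t\in[0,1].
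\end{equation}
There is also a constant $\kappa$, which may depend on all the data including~$c$, such that
\begin{equation}\label{eq:lip}
\min\bigl\{\norm{u_t-u_s},\norm{u_t+u_s}\bigr\}\le\kappa|t-s|\qquad\text{for all }s,t\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
$\bullet$ Set $D=E_s(u_t)+\int g_s(m_t-m_s)^2/m_s$. We use~\eqref{eq:identity}, then
$J_{g_t,c}(u_t)\le J_{g_t,c}(u_s)$, and then the Cauchy--Schwarz inequality:
\begin{align*}
D=J_{g_s,c}(u_t)-J_{g_s,c}(u_s)&\le2(t-s)\int(g_1-g_0)(m_t-m_s)\\
&\le2|t-s|\Bigl(\int\frac{(g_1-g_0)^2m_s}{g_s}\Bigr)^{1/2}D^{1/2}.
\end{align*}
By~\eqref{eq:euler}, $\int m_s\le\beta+1$. With $C_0=4\beta^2(\beta+1)/\alpha$, we obtain
\begin{equation}\label{eq:fisher}
E_s(u_t)+\alpha\int\frac{(m_t-m_s)^2}{m_s}\le C_0(t-s)^2 .
\end{equation}

$\bullet$ We prove~\eqref{eq:log}. For $a,b>0$, we have
$|\log a-\log b|\le|a-b|/\sqrt{ab}$. So the left-hand side of~\eqref{eq:log} is at most
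\[
\Bigl(\int\frac{\varphi^2}{m_t}\Bigr)^{1/2}\Bigl(\int\frac{(m_t-m_s)^2}{m_s}\Bigr)^{1/2}
\le\frac{\sqrt{\lambda_1(H)\,C_0}}{\alpha}\,|t-s|,
\]
by~\eqref{eq:picone} with $v=\varphi$ and by~\eqref{eq:fisher}.

$\bullet$ We prove~\eqref{eq:lip}. Here $c$ is fixed, and all $O(\cdot)$ are uniform in
$s$ and~$t$. By~\eqref{eq:fisher} and the Cauchy--Schwarz inequality,
$\norm{m_t-m_s}_1=O(|t-s|)$. So the potentials $V_t=g_t/m_t$ are bounded by $\beta/c$ and
depend continuously on $t$ in~$L^1$. The compact set $\Sigma$ in~\eqref{eq:Sigma} is
uniformly integrable, hence
\[
\sup_{q(v)\le1}\int|V_t-V_s|\,v^2\longrightarrow0\qquad\text{as }t\to s .
\]
By the min-max principle, $t\mapsto\lambda_2(H-V_t)$ is continuous. It is positive
by~\eqref{eq:simple}, so it has a lower bound $\gamma>0$ on $[0,1]$.

Replacing $u_t$ by $-u_t$ if needed, write $u_t=au_s+r$ with $a\ge0$ and $r\perp u_s$. Then
$\gamma\norm{r}^2\le E_s(u_t)$, so $\norm{r}=O(|t-s|)$ by~\eqref{eq:fisher}. The function
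$\Phi(b)=\int\sqrt{b^2u_s^2+c^2}$ is convex and increasing on~$\RR_+$. Therefore
\[
\bigl(\Phi(1)-\Phi(0)\bigr)|a-1|\le|\Phi(a)-\Phi(1)|\le\norm{r}+\norm{m_t-m_s}_1=O(|t-s|).
\]
The factor $\Phi(1)-\Phi(0)=\int m_s-c$ is continuous in~$s$, and it is positive because
$u_s\ne0$. So $|a-1|=O(|t-s|)$. As $\norm{u_s}\le\beta$, we get~\eqref{eq:lip}.
\end{proof}

\begin{lemma}\label{le:flip}
For every minimizer $u_0$ of $J_{g_0,c}$, there is a minimizer $u_1$ of $J_{g_1,c}$ such that
\begin{equation}\label{eq:flip}
\int_{\{u_0u_1<0\}}|\varphi|\le\sqrt c+\Bigl(\frac{\sqrt{2c}\,\lambda_1(H)}{\alpha}\Bigr)^{1/2}
+\frac{2C}{\log(1/c)} .
\end{equation}
\end{lemma}

\begin{proof}
Take an integer $N\ge\max\{1,\kappa^2/c^3\}$ and set $t_k=k/N$. By~\eqref{eq:lip}, we can
choose the signs of $u_{t_1},\ldots,u_{t_N}$ one after the other so that
$\norm{u_{t_{k+1}}-u_{t_k}}\le\kappa/N$. Define
\[
Z=\bigcup_{k<N}\bigl\{|u_{t_{k+1}}-u_{t_k}|>c\bigr\},\qquad
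T=\sum_{k<N}\bigl|\log m_{t_{k+1}}-\log m_{t_k}\bigr| .
\]
Chebyshev's inequality gives $\mu(Z)\le\kappa^2/(Nc^2)\le c$, and~\eqref{eq:log} gives
$\int|\varphi|T\le C$.

Consider a point outside $Z$ at which $u_0u_1<0$. For some~$k$, we have
$u_{t_k}u_{t_{k+1}}\le0$ at this point. Then $|u_{t_k}|\le c$, so that $m_{t_k}\le\sqrt2\,c$
and $T\ge\log\bigl(m_0/(\sqrt2\,c)\bigr)$. Consequently,
\[
\{u_0u_1<0\}\subset Z\cup\bigl\{m_0<\sqrt{2c}\bigr\}\cup\bigl\{T\ge\tfrac12\log(1/c)\bigr\}.
\]
The integrals of $|\varphi|$ over these three sets are bounded by the three terms
of~\eqref{eq:flip}. For the first two we use the Cauchy--Schwarz inequality, together with
$\int\varphi^2/m_0\le\lambda_1(H)/\alpha$. For the third we use Markov's inequality.
\end{proof}

\subsubsection{Construction of the sign}

\begin{proposition}\label{pr:sign}
Under~\eqref{eq:simple}, the form $q$ is block-signed, with sign $\sign\varphi$.
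\end{proposition}

\begin{proof}
Take $g_0=1$ and $c_j\downarrow0$, and let $u_0^j$ minimize $J_{1,c_j}$. By~\eqref{eq:euler}
and compactness, we may assume that $u_0^j\to\bar u_0$ in $L^2$ and almost everywhere.
Fatou's lemma in~\eqref{eq:picone} gives $\int\varphi^2/|\bar u_0|<\infty$. By
Lemma~\ref{le:support}, $\bar u_0\ne0$ almost everywhere. We set $\varepsilon=\sign\bar u_0$.

Let $g_1$ be any measurable function with $\alpha\le g_1\le\beta$, for some
$0<\alpha\le1\le\beta$. For large~$j$, let $u_1^j$ be the minimizer that
Lemma~\ref{le:flip} associates with~$u_0^j$. As above, a subsequence converges in $L^2$ and
almost everywhere to a function $\bar u_1$ that is nonzero almost everywhere. The right-hand
side of~\eqref{eq:flip} tends to~$0$, so Fatou's lemma shows that
$\{\bar u_0\bar u_1<0\}$ is a null set. Thus $\sign\bar u_1=\varepsilon$. By dominated
convergence in~\eqref{eq:euler}, $\bar u_1=H^{-1}(\varepsilon g_1)$, that is,
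\[
\varepsilon H^{-1}\varepsilon\,g_1=|\bar u_1|\ge0 .
\]
The sign $\varepsilon$ does not depend on $g_1$, and the functions $g_1$ are dense
in~$L^2_+$. So $R=\varepsilon H^{-1}\varepsilon$ preserves positivity.

The top eigenspace of $R$ is spanned by $\varepsilon\varphi$. Since
$\scal{|\varphi|}{R|\varphi|}\ge\scal{\varepsilon\varphi}{R\varepsilon\varphi}$, it also
contains~$|\varphi|$. Hence $\varepsilon=\sign\varphi$ or $\varepsilon=-\sign\varphi$.

For every $\lambda>0$, the operator $H+\lambda$ satisfies the same assumptions and has the
same ground state. So $(\sign\varphi)(H+\lambda)^{-1}(\sign\varphi)$ preserves positivity,
and we conclude by~(A1).
\end{proof}

\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:PF}}
\label{ssec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:PF}]
If $q$ is irreducible and block-signed, Propositions~\ref{pr:easy} and~\ref{pr:simple}
give~\eqref{eq:simple}. Conversely, assume~\eqref{eq:simple}. Then $q$ is block-signed by
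Proposition~\ref{pr:sign}. If $S$ is invariant, then $\one_S\varphi$ lies in the ground
space $\RR\varphi$. By Lemma~\ref{le:support}, $S=\emptyset$ or $S=X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In view of Proposition~\ref{pr:easy}, we assume convexity and prove~\eqref{eq:bs}.

$\bullet$ \emph{Compact resolvent and $\delta=0$.}
The invariant sets form a $\sigma$-algebra. We claim that each nonnull invariant set $S$
contains an atom of this $\sigma$-algebra. The indicators of invariant sets act as commuting
orthogonal projections on the finite-dimensional ground space of the restriction of $H$ to
$L^2(S)$. So they have a common eigenvector~$e$. Each invariant set either contains
$\{e\ne0\}$ or is disjoint from it. Therefore the smallest invariant set containing
$\{e\ne0\}$ is an atom.

Thus $X$ is a finite or countable disjoint union of such atoms~$S_i$. The restriction of $q$
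to $L^2(S_i)$ is irreducible, and its conditional infimum is convex. By
Propositions~\ref{pr:simple} and~\ref{pr:sign}, it is block-signed. Since
$q(u)=\sum_iq(\one_{S_i}u)$, the signs on the sets $S_i$ combine into a sign
satisfying~\eqref{eq:bs}.

$\bullet$ \emph{Locally compact resolvent and $\delta=0$.}
Each $L^2(X_k)$ is the closure of the range of a compact operator. So $L^2$ is separable, and
so is~$\DD$. Let $(u_i)$ be dense in~$\DD$. Choose $k_1<k_2<\cdots$ such that
$\int_{X\setminus X_{k_j}}u_i^2\le2^{-j}$ for $i\le j$, and set
\[
U=\sum_{j\geq1}\one_{X\setminus X_{k_j}},\qquad q'(u)=q(u)+\int Uu^2 .
\]
Then $q'$ is a form whose domain contains every~$u_i$. It has compact resolvent, because
$U\ge j$ outside~$X_{k_j}$. Its conditional infimum is $\InfCond{q}(\rho)+\int U\rho$, which
is convex. The first step gives a sign with $q'(\varepsilon|u_i|)\le q'(u_i)$, that is,
$q(\varepsilon|u_i|)\le q(u_i)$, for all~$i$. The inequality extends to $\DD$ by density and
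lower semicontinuity.

$\bullet$ \emph{General $\delta$.}
Add to $X$ one point of mass~$1$, and consider the form
$\hat q(u,s)=q(u)+s\scal{\delta}{u}$ on $L^2\oplus\RR$. It has locally compact resolvent.
As $\hat q$ is even, we have, for $r>0$,
\[
\InfCond{\hat q}(\rho,r)=r\,\InfCond{q+\scal{\delta}{\cdot}}(\rho/r).
\]
This is the perspective of a convex function, so it is convex. For fixed~$\rho$, it tends to
$\InfCond{\hat q}(\rho,0)$ as $r\downarrow0$, since
$|\scal{\delta}{u}|\le\norm{\delta}\,\norm{\rho}_1^{1/2}$ when $u^2=\rho$. So
$\InfCond{\hat q}$ is convex. By the second step, $\hat q$ is block-signed, and we may take
the sign to be $+1$ at the new point:
\[
q(\varepsilon|u|)+|s|\scal{\varepsilon\delta}{|u|}\le q(u)+s\scal{\delta}{u}
\qquad\text{for all }u\in\DD,\ s\in\RR .
\]
Taking $s=0$ gives the condition on~$q$. Letting $s\to\pm\infty$ gives
$\scal{\varepsilon\delta}{|u|}\le0$ for all $u\in\DD$, hence $\varepsilon\delta\le0$.
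\end{proof}

\section{Applications to the S-procedure and to Fourier multipliers}
\label{sec:appl}

We consider finitely many constraints in~\S\ref{ssec:S}, and translation-invariant energies
in~\S\ref{ssec:Fourier}.

\subsection{The S-procedure with diagonal constraints}
\label{ssec:S}

Given potentials $V_0,\ldots,V_p$, we define on $\DD$
\[
f^0(u)=q(u)+\int V_0u^2,\qquad f^i(u)=\int V_iu^2\quad(1\le i\le p),
\]
and we consider the statements
\begin{align*}
\text{(I)}\quad&f^1(u)\ge0,\ldots,f^p(u)\ge0\implies f^0(u)\ge0,\\
\text{(C)}\quad&f^0-\textstyle\sum_{i=1}^p\alpha_if^i\ge0\text{ on $\DD$, for some }
\alpha_1,\ldots,\alpha_p\ge0 .
\end{align*}
We say that $q$ \emph{admits the S-procedure with $p$ diagonal constraints} if (I) implies (C)
for all $V_0,\ldots,V_p$ such that $f^1,\ldots,f^p$ are positive at a common point of~$\DD$.
For $p=1$, every form has this property, by the S-lemma~\cite{PT}.

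\begin{theorem}\label{th:S}
Let $q$ be a form on the real space $L^2$ with compact resolvent. If $q$ is block-signed, it
admits the S-procedure with any finite number of diagonal constraints. Otherwise, it does not
admit the S-procedure with two diagonal constraints.
\end{theorem}

\begin{proof}
We take $\mu$ to be a probability measure.

$\bullet$ Let $q$ be block-signed. By Proposition~\ref{pr:easy}, property~\eqref{eq:P} holds.
So the vectors $(y,f^1(u),\ldots,f^p(u))$ with $u\in\DD$ and $y\ge f^0(u)$ form a convex cone.
Under~(I), this cone does not meet $(-\infty,0)\times(0,\infty)^p$. Separation gives
nonnegative $\alpha_0,\ldots,\alpha_p$, not all zero, with
$\alpha_0f^0-\sum_{i\geq1}\alpha_if^i\ge0$. Strict feasibility forces $\alpha_0>0$.

$\bullet$ Suppose that $q$ is not block-signed. By Theorem~\ref{th:main} and
Proposition~\ref{pr:disjoint}, there is a potential $V$ such that $H+V\ge0$ and
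$K=\ker(H+V)$ has no disjoint basis. Take an adapted basis with, say, $e_1e_2\ne0$. Then
$\ell(e_1)\ell(e_2)\ne0$ for some $\ell\in\mathcal L$.

The restrictions to $K$ of the maps $u\mapsto\int Wu^2$, $W\in L^\infty$, form a
finite-dimensional, hence closed, vector space. It contains the square of every element
of~$\mathcal L$: take for $W$ normalized indicators of sets on which the evaluation map is
close to that element. On the plane $\{ae_1+be_2\}$, the squares $\ell_1^2,\ell_2^2,\ell^2$
span all quadratic forms. So there are potentials $V_1,V_2,W_0$ whose forms on this plane are,
respectively,
\[
a^2-b^2,\qquad 2ab,\qquad (a^2-b^2)+2ab-\tfrac12(a^2+b^2).
\]
There is also a potential $W_1$ whose form on $K$ is $\ell_3^2+\cdots+\ell_n^2$.

The two constraints are strictly feasible, at $(a,b)=(2,1)$. At a feasible point of the plane,
the third form is at least $\frac12(a^2+b^2)$, because $(a^2-b^2)^2+(2ab)^2=(a^2+b^2)^2$.
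The unit sphere of $K$ is compact, so for large $M$ the potential $W=W_0+MW_1$ satisfies
$\int Wu^2>0$ for every feasible $u\in K\setminus\{0\}$.

Set $V_0=V+\tau W$. We claim that (I) holds for small $\tau>0$. Otherwise, there are
$\tau_j\downarrow0$ and feasible unit vectors $u_j$ with
\[
0\le q(u_j)+\int Vu_j^2<-\tau_j\int Wu_j^2 .
\]
A subsequence converges in $L^2$ to a feasible unit vector $u\in K$ with $\int Wu^2\le0$,
which is impossible. On the other hand, for all $\alpha_1,\alpha_2$, the values of
$f^0-\alpha_1f^1-\alpha_2f^2$ at $e_1$ and $e_2$ add up to~$-\tau$. So (C) fails.
\end{proof}

\paragraph{Comparison with {\cite[\S4.2]{CD}}.}
The proposition in \cite[\S4.2]{CD} asserts in particular that (I) implies (C) for any quadratic
form $f^0$ on~$\RR^d$, when the constraints are diagonal forms whose coefficient matrix is
invertible. Some further hypothesis, such as the block-signed one, is needed there. On $\RR^3$,
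take
\[
f^0(u)=16(u_1+u_2+u_3)^2-\norm{u}^2,\qquad f^i(u)=4u_i^2-\norm{u}^2\quad(i=1,2,3).
\]
The coefficient matrix has eigenvalues $1,4,4$. A feasible unit vector has
$1/2\le|u_i|\le1/\sqrt2$, so $|u_1+u_2+u_3|\ge1-1/\sqrt2>1/4$, and (I) holds. The values of
$f^0-\sum_i\alpha_if^i$ at $(1,-1,0)$, $(0,1,-1)$ and $(1,0,-1)$ add up to
$-6-2\sum_i\alpha_i$, so (C) fails.

\subsection{Translation-invariant energies}
\label{ssec:Fourier}

\begin{corollary}\label{cor:Levy}
Let $\psi\colon\RR^d\to\RR$ be continuous and even, with $\psi(\xi)\to+\infty$ as
$|\xi|\to\infty$. Let $q(u)=\int\psi|\hat u|^2$ on $L^2(\RR^d;\RR)$, where $\hat u$ is the
unitary Fourier transform. Then $\InfCond{q}$ is convex if and only if
\begin{equation}\label{eq:LK}
\psi(\xi)=\psi(0)+\xi^\top A\xi+\int_{\RR^d\setminus\{0\}}\bigl(1-\cos(\xi\cdot y)\bigr)\,\nu(dy)
\end{equation}
for a positive semidefinite matrix $A$ and a measure $\nu\geq0$ with
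$\int\min(1,|y|^2)\,\nu(dy)<\infty$. For $\psi(\xi)=|\xi|^{2s}$ with $s>0$, this holds if and
only if $s\le1$.
\end{corollary}

\begin{proof}
Since $\psi\to+\infty$, the resolvent is locally compact, with balls as the sets~$X_k$. By
Theorem~\ref{th:main}, (A1) and~(A5), it suffices to show that any sign $\varepsilon$
satisfying~\eqref{eq:bs} is constant.

The form is irreducible. Indeed, for large $M$, the spectral subspace of $H$ for $(-\infty,M]$
is nonzero, and it consists of real-analytic functions because $\{\psi\le M\}$ is compact. If
$S$ is invariant, this subspace is stable under multiplication by~$\one_S$. So $S$ or its
complement is null.

For $a\in\RR^d$, the translate $\varepsilon_a=\varepsilon(\cdot+a)$ also
satisfies~\eqref{eq:bs}. Let $S=\{\varepsilon_a=\varepsilon\}$ and $R=(H+\lambda)^{-1}$ with
$\lambda$ large. The operators $\one_S\varepsilon R\varepsilon\one_{S^c}$ and
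$\one_S\varepsilon_aR\varepsilon_a\one_{S^c}$ preserve positivity and are opposite, so they
vanish. Hence $S$ is invariant, and $\varepsilon_a=\varepsilon$ or $\varepsilon_a=-\varepsilon$.
Thus $\varepsilon_{2a}=\varepsilon$ for every~$a$, and $\varepsilon$ is constant.

Finally, $|\xi|^{2s}$ has the form~\eqref{eq:LK} for $s\le1$ (the symmetric stable laws), and
every function of that form is $O(|\xi|^2)$ at infinity.
\end{proof}

\begin{corollary}
Let $\Omega\subset\RR^d$ be a nonempty bounded open set, and let $s>1$. Let $H$ be the operator
on $L^2(\Omega)$ of the form $q(u)=\int|\xi|^{2s}|\hat u|^2$, whose domain is the closure of
$C_c^\infty(\Omega)$ in $H^s(\RR^d)$. Then the lowest eigenvalue of $H+V$ is multiple for some
$V\in L^\infty(\Omega)$.
\end{corollary}

\begin{proof}
Otherwise, Theorem~\ref{th:PF} gives a sign $\varepsilon$ satisfying~\eqref{eq:bs}. Then
$\varepsilon u\in H^1$ for every nonnegative $u\in C_c^\infty(\Omega)$, so $\varepsilon$ is
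constant on every ball in~$\Omega$. Hence $q(|u|)\le q(u)$ for test functions supported in such
a ball. By translation, dilation and density, the same inequality holds on $H^s(\RR^d)$. This
contradicts Proposition~\ref{pr:easy} and Corollary~\ref{cor:Levy}.
\end{proof}

\section{Hidden convexity without block-signed form}
\label{sec:limits}

We remove the compactness assumption in~\S\ref{ssec:noncompact}, and we allow complex values
in~\S\ref{ssec:complex}. In both cases, Theorem~\ref{th:main} fails.

\subsection{Forms without compactness}
\label{ssec:noncompact}

\begin{proposition}\label{pr:atomic}
The equivalence in Theorem~\ref{th:main} holds for all forms on $L^2(X,\mu;\RR)$, with no
compactness assumption, if and only if $\mu$ is purely atomic.
\end{proposition}

\begin{proof}
If $\mu$ is purely atomic, finite unions of atoms exhaust~$X$, so every form has locally compact
resolvent. Otherwise, let $Y$ be an atomless set with $0<\mu(Y)<\infty$, and let
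$q(u)=(\int_Yu)^2$. For each $\rho$, the set $Y$ splits into two parts on which $\sqrt\rho$ has
the same integral. So $\InfCond{q}=0$, which is convex. However, any sign $\varepsilon$ is
constant on some nonnull $Y'\subset Y$, and then $q(\varepsilon\one_{Y'})>0$.
So~\eqref{eq:formula} fails, and $q$ is not block-signed.
\end{proof}

The growth assumption in Corollary~\ref{cor:Levy} cannot be dropped either.

\begin{example}[Incommensurable shifts]
On $L^2(\RR;\RR)$, let
\[
q(u)=\sum_{a\in\{1,\sqrt2\}}\int\bigl(u(x+a)+u(x)\bigr)^2dx .
\]
Its symbol $4+2\cos\xi+2\cos(\sqrt2\,\xi)$ is not of the form~\eqref{eq:LK}, since it is not
minimal at~$0$. Yet
\[
\InfCond{q}(\rho)=\sum_{a\in\{1,\sqrt2\}}\int\bigl(\sqrt{\rho(x+a)}-\sqrt{\rho(x)}\bigr)^2dx,
\]
which is convex. The inequality $\ge$ holds pointwise. For the reverse inequality, take odd
integers $n\to\infty$ with $n\sqrt2\to1$ modulo~$2$, and $u_n(x)=\sqrt{\rho(x)}\,\sign\cos(\pi nx)$.
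The shift by $1$ reverses this sign. The shift by $\sqrt2$ reverses it outside a set whose measure
in each bounded interval tends to~$0$.

No fixed sign attains the infimum when $\rho>0$. Such a sign would be reversed by both shifts. It
would then have the periods $2$ and $2\sqrt2$, so it would be constant, a contradiction.
\end{example}

\subsection{Complex-valued functions}
\label{ssec:complex}

By Corollary~\ref{cor:Levy}, the conditional infimum of $\int|u''|^2$ over real functions on the
line is not convex. Over complex functions, it is convex. The proof uses the classical unrolling of
a cone onto a plane.

\begin{proposition}\label{pr:complex}
The function
\[
\rho\mapsto\inf\Bigl\{\int_\RR|u''|^2\Bigm|u\in H^2(\RR;\CC),\ |u|^2=\rho\Bigr\}
\]
is convex on $L^1_+(\RR)$. However, there is no measurable $\varepsilon\colon\RR\to\CC$ with
$|\varepsilon|=1$ such that $\varepsilon|u|\in H^2(\RR;\CC)$ for all $u\in H^2(\RR;\CC)$.
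\end{proposition}

\begin{proof}
The function is positively homogeneous. For subadditivity, it suffices to find, for each
$U\in H^2(\RR;\RR^k)$, some $u\in H^2(\RR;\CC)$ with $|u|=|U|$ and $\norm{u''}\le\norm{U''}$.

Suppose first that $U$ never vanishes. Write $U=r\omega$ with $r=|U|$, let $\theta$ be a primitive
of~$|\omega'|$, and set $u=re^{i\theta}$. All these functions are locally in~$H^2$, and
\[
|u''|^2=\bigl(r''-r\theta'^2\bigr)^2+\bigl(2r'\theta'+r\theta''\bigr)^2 .
\]
The first bracket is the component of $U''$ along~$\omega$. Where $\omega'\ne0$, the second is the
component of $U''$ along $\omega'/|\omega'|$, which is orthogonal to~$\omega$. Almost everywhere on
$\{\omega'=0\}$, the second bracket is zero. So $|u''|\le|U''|$ almost everywhere, and $u\in H^2$.

For general $U$, apply this to $(U,e^{-x^2}/j)$. The resulting functions are bounded in~$H^2$. A
subsequence converges weakly and locally uniformly, and its limit has the required properties.

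For the last statement, the choice $u=e^{-x^2}$ shows that $\varepsilon$ would be locally in~$H^2$.
Then $|u|$ would be locally in $H^2$ for every $u\in H^2$, which is false for $u=xe^{-x^2}$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

For real forms with locally compact resolvent, the block-signed condition of Chancelier and De Lara
cannot be weakened: convexity in the density is the Beurling--Deny criterion up to a change of sign.
When the resolvent is compact, the same condition is forced by the simplicity of all ground states,
and also by the S-procedure with two diagonal constraints. Without compactness, or with complex
values, other mechanisms produce convexity. We have given examples of them, and their classification
remains open here.

\appendix

\section{Classical results used in the proofs}
\label{app}

\begin{description}
\item[(A1)] \emph{Beurling--Deny criterion} (\cite{BD}, \cite[\S XIII.12]{RS}). For a form $q\ge0$,
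three properties are equivalent: $q(|u|)\le q(u)$ for all~$u$; $(H+\lambda)^{-1}$ preserves positivity
for all $\lambda>0$; $e^{-tH}$ preserves positivity for all $t>0$. Moreover, by the spectral theorem,
every form $q\geq0$ satisfies
\begin{equation}\label{eq:yosida}
q(u)=\lim_{\lambda\to\infty}\lambda\bigl(\norm{u}^2-\lambda\scal{u}{(H+\lambda)^{-1}u}\bigr)
\qquad\text{for all }u\in L^2 .
\end{equation}

\item[(A2)] \emph{Perturbation of a simple eigenvalue} \cite[Chapter~VII]{Kato}. Let the resolvent be
compact. The potentials $W$ for which $\lambda_1(H+W)$ is simple form an open subset of~$L^\infty$.
Near each of them, a normalized ground state $v_W$ can be chosen continuously in~$L^2$, and
$v_{W+th}=v_W-tL^+(hv_W)+o(t)$ for $h\in L^\infty$. Here $L^+$ is zero on $v_W$ and is the inverse of
$H+W-\lambda_1(H+W)$ on~$v_W^\perp$.

\item[(A3)] \emph{Theorems of Mazur, Krein--Milman and Milman} \cite[Chapter~3]{Rudin}. In a Banach
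space, the closed convex hull of a compact set $\Sigma$ is compact, and its extreme points lie
in~$\Sigma$. A compact convex set is the closed convex hull of its extreme points.

\item[(A4)] \emph{Baire's theorem.} A real-valued lsc function on a nonempty open subset of a Banach
space has a point of continuity.

\item[(A5)] \emph{Theorems of Schoenberg and L\'evy--Khintchine} \cite{BFo}. Let $\psi$ be real, even,
continuous and bounded below. The Fourier multipliers $e^{-t\psi}$ preserve positivity for all $t>0$
if and only if $\psi$ has the form~\eqref{eq:LK}.
\end{description}

\end{document}
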